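# The Restricted Isometry Property Meets the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\Phi$ be an $n\times N$ matrix with independent, identically distributed subgaussian entries, and suppose that $\log N=o(n)$ and $k\log(eN/k)=O(n)$. We prove that in any fixed orthonormal basis the restricted isometry constant of order $k$ of $\Phi$ equals that of a Gaussian matrix up to $o(1)$, as long as the Gaussian constant stays below a level set by the law of the entries. For Bernoulli matrices this level exceeds $1$. When $k\to\infty$ and $N/k\to\infty$, we also determine, for each subgaussian law, the asymptotically exact number of rows that guarantees a given distortion $\delta\in(0,1)$ in every fixed basis. It equals the Gaussian number if and only if $(\sigma^2-1)\delta\le1$, where $\sigma$ is the subgaussian constant of the law.

## 1 Introduction

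Random matrices are the standard source of measurement systems for Compressed Sensing, and their quality is usually expressed through the *Restricted Isometry Property* (RIP) [9]. Baraniuk, Davenport, DeVore, and Wakin [4] deduced the RIP from the concentration inequality behind the Johnson-Lindenstrauss (JL) lemma [1, 13]. Their theorem applies in any fixed basis, fails with exponentially small probability, and covers sparsities with $k\log(N/k)\le c_0n$ for some small $c_0$. This range has the right order. The theorem does not say where the range really ends, or whether that depends on the distribution.

This paper answers these questions for matrices with independent, identically distributed subgaussian entries, keeping both the arbitrary basis and the exponential probability bound. Our first result (Theorem 6.1) assumes $\log N=o(n)$ and $k\log(eN/k)=O(n)$, and allows $k$ to be proportional to $N$. It shows that the restricted isometry constant is asymptotically the Gaussian one, provided the latter is below a level depending on the entry law. For Bernoulli matrices and the sparse matrices of Achlioptas [1], this covers all distortions $\delta<1$.

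Our second result (Theorem 6.2) assumes $k\to\infty$ and $N/k\to\infty$. For entries with subgaussian constant $\sigma$, the best constant valid in every fixed basis is then

$$
c_0=\begin{cases}\frac12\big(\delta-\log(1+\delta)\big), & (\sigma^2-1)\delta\le1,\\[1mm] \frac12\big(\sigma^{-2}(1+\delta)+\log(1-\sigma^{-2})\big), & (\sigma^2-1)\delta>1.\end{cases}\tag{1.1}
$$

This can exceed, by an arbitrarily large factor, the best exponent in the concentration inequality for the same matrix.

Sections 2 and 3 collect background on restricted isometry constants and subgaussian matrices. Section 4 proves two facts about Gaussian matrices, and Section 5 compares general matrices with Gaussian ones on finite point clouds. The main theorems are in Section 6, and Section 7 discusses consequences and limitations.

## 2 Restricted isometry constants

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For $1\le k\le N$, let $\lambda_k^+(\Phi)$ and $\lambda_k^-(\Phi)$ be the maximum and minimum of $\|\Phi x\|^2$ over unit vectors with at most $k$ nonzero entries. Put

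$$
\delta_k(\Phi):=\max\{\lambda_k^+(\Phi)-1,\ 1-\lambda_k^-(\Phi)\},\qquad K:=k\log(eN/k).\tag{2.1}
$$

The RIP of order $k$ with distortion $\delta$ means that $\delta_k(\Phi)\le\delta$. For signals that are sparse in the basis formed by the columns of an orthogonal matrix $\Psi$, the relevant quantity is $\delta_k(\Phi\Psi)$.

Theorem 5.2 of [4] starts from an inequality

$$
\Pr\big(|\,\|\Phi x\|^2-1|\ge\delta\big)\le2e^{-c(\delta)n}\quad\text{for all unit }x,\tag{2.2}
$$

and takes a union bound over a net of sparse vectors. For subgaussian matrices, see also [16]. Jeong, Li, Plan, and Yılmaz [12] sharpened the dependence on the subgaussian constant: $n\ge C\sigma^2\log(2\sigma)\,\delta^{-2}K$ rows suffice, even if only the rows are independent. Other work seeks faster multiplication [11], fewer random bits [22], or explicit matrices [15], which we do not pursue.

Finer information is available for the $n\times N$ matrix $G$ with independent standard normal entries. Define

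$$
\gamma_k=\gamma_k(n,N):=\mathbb E\,\delta_k(G/\sqrt n).\tag{2.3}
$$

Blanchard, Cartis, and Tanner [6], Bah and Tanner [3], and Stojnic [23] gave numerical bounds when $k$, $n$, and $N$ are proportional. Cai, Jiang, and Li [8] found asymptotics for slowly growing $k$. These arguments use special properties of the Gaussian distribution.

## 3 Subgaussian matrices

Fix a random variable $\xi$ with mean $0$ and variance $1$. Let $A$ be the $n\times N$ matrix of independent copies of $\xi$, and let $\Phi:=A/\sqrt n$. We assume that

$$
\sigma^2:=\sup_{t\ne0}\frac{2\log\mathbb Ee^{t\xi}}{t^2}<\infty .\tag{3.1}
$$

We also use a number $s$ such that, with $\zeta$ standard normal,

$$
\mathbb Ef(\xi)\le\mathbb Ef(s\zeta)\quad\text{for all convex }f:\mathbb R\to\mathbb R.\tag{3.2}
$$

Then $1\le\sigma\le s$. The usual symmetrization and contraction argument shows that one can always take $s\le C\sigma$ with $C$ absolute.

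For example, let $\xi_p$ take each of the values $\pm p^{-1/2}$ with probability $p/2$ and vanish otherwise. Choose $t_p$ with $\Pr(|\zeta|>t_p)=p$, and condition $\zeta$ on whether it lies below $-t_p$, above $t_p$, or in between. Jensen's inequality gives (3.2) with $s^2=\frac\pi2\,p\,e^{t_p^2}$. For the Bernoulli law $\xi_1$ this is $\pi/2$. For the Achlioptas law $\xi_{1/3}$ it is less than $\pi e/6$, because $t_{1/3}<1$. In both cases $s^2<2$.

The closest earlier work is by Oymak and Tropp [20]. They proved that the *smallest* restricted singular value is asymptotically independent of the entry law when $N$ is not much larger than $n$, and noted that the largest need not be. See [5] for a related theorem on $\ell_1$ recovery. The RIP requires both extremes, and the largest one is our main difficulty. The obstruction is that $Ax$ may have a few very large coordinates. A similar localization governs the large deviations of the top eigenvalue of a Wigner matrix [2].

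From now on $n\to\infty$, and $N$, $k$, $\Psi$, and all point sets may depend on $n$. An event has *overwhelming probability* if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$. We use Gaussian concentration, the bounded differences inequality, and the Chernoff and Bernstein inequalities in their standard forms [7].

For a set $Q$ of unit vectors in $\mathbb R^N$ with $\#(Q)\le e^{Bn}$, where $B$ is fixed, write

$$
M^+(A,Q):=\max_{x\in Q}\frac{\|Ax\|^2}n,\qquad M^-(A,Q):=\min_{x\in Q}\frac{\|Ax\|^2}n,\qquad\mu^\pm(Q):=\mathbb EM^\pm(G,Q).
$$

We need a crude bound. If $\mathbb Ee^{tX}\le e^{\sigma^2t^2}$ for all $t$, then $\mathbb Ee^{X^2/(8\sigma^2)}\le\sqrt2$. So for any $e^{Bn}$ or fewer random vectors $y\in\mathbb R^n$, each having independent coordinates of this kind,

$$
\Pr\big(\max_y\|y\|^2>C_0n+t\big)\le e^{-n-t/(8\sigma^2)},\qquad t\ge0,\quad C_0:=8\sigma^2(B+2).\tag{3.3}
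$$

In particular $\mu^\pm(Q)=O(1)$. The functions $\sqrt{nM^\pm(G,Q)}$ are $1$-Lipschitz in $G$. Hence, for each $\eta>0$ and all large $n$,

$$
\Pr\big(|M^\pm(G,Q)-\mu^\pm(Q)|>\eta\big)\le e^{-c(B,\eta)n}.\tag{3.4}
$$

## 4 Gaussian matrices

Our first goal is to show that one extra row of variance $s^2$ does not raise the Gaussian maximum, unless that maximum is already large. We use Talagrand's positivity principle from spin glass theory, in the form proved by Panchenko [21].

**Lemma 4.1 [Positivity principle]** *For every $\epsilon>0$ there is $v<\infty$ with the following property. For each $N$ there is a random function $h$ on the unit sphere of $\mathbb R^N$, a mixture of centered Gaussian processes of variance at most $v^2$, such that for every probability measure $\nu$ on the sphere*

$$
\mathbb E\,\nu_h^{\otimes2}\{(x,x'):\langle x,x'\rangle\le-\epsilon\}\le\epsilon,
$$

*where $\nu_h$ is the probability measure proportional to $e^h\,d\nu$.*

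Below, $g$ is a standard Gaussian vector in $\mathbb R^N$, independent of everything else.

**Lemma 4.2** *Let $\#(Q)\le e^{Bn}$ and $\mu:=\mu^+(Q)$. If $(s^2-1)(\mu-1)\le1$, then*

$$
\mathbb E\max_{x\in Q}\big(\|Gx\|^2+s^2\langle g,x\rangle_+^2\big)\le n\mu+o(n).\tag{4.1}
$$

**Proof:** Put $\kappa:=1-(n-1)/(n\mu)$. Since $\mu\ge1$, we have $0<\kappa<1$, and the hypothesis gives $\kappa\le s^{-2}+1/n$. Let
$$U(r):=\max_{x\in Q}(\|Gx\|+r\langle g,x\rangle).$$
We first show that, for each fixed $r\ge0$,

$$
\mathbb EU(r)\le\sqrt{n\mu(1+\kappa r^2)}+o(\sqrt n).\tag{4.2}
$$

Fix $\epsilon>0$ and take $h$ from Lemma 4.1, independent of $(G,g)$. With $\beta:=\sqrt{n/\epsilon}$, define

$$
H(r):=\frac1\beta\,\mathbb E\log\Big(\frac1{\#(Q)}\sum_{x\in Q}e^{\beta\|Gx\|+\beta r\langle g,x\rangle+h(x)}\Big).
$$

Then

$$
H(0)\le\sqrt{n\mu}+\frac{v^2}{2\beta},\qquad\mathbb EU(r)\le H(r)+B\sqrt{\epsilon n}.\tag{4.3}
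$$

The first bound is Jensen's inequality. For the second, keep only the term attaining $U(r)$, whose index is independent of $h$.

Given $(G,g,h)$, draw $x,x'\in Q$ independently with probabilities proportional to the summands. Let $\mathbb E_r$ denote the overall expectation, and put $w:=Gx/\|Gx\|$ and $w':=Gx'/\|Gx'\|$. Gaussian integration by parts in $g$ gives

$$
H'(r)=\mathbb E_r\langle g,x\rangle=\beta r\,\mathbb E_r\big(1-\langle x,x'\rangle\big).\tag{4.4}
$$

Next write $\|Gx\|=\sum_{i,j}G_{ij}w_ix_j$ and integrate by parts in $G$. Differentiating $w_i$ and the sampling probabilities gives, respectively, the two terms on the right of

$$
y:=\mathbb E_r\|Gx\|=\mathbb E_r\frac{n-1}{\|Gx\|}+\beta\,\mathbb E_r\big(1-\langle w,w'\rangle\langle x,x'\rangle\big).\tag{4.5}
$$

Since $y^2\le n\mu$, Jensen's inequality shows that the first term is at least $(n-1)/y\ge(1-\kappa)y$. The second is therefore at most $\kappa y$.

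Now $\langle w,w'\rangle\langle x,x'\rangle\le\langle x,x'\rangle+2\langle x,x'\rangle_-$. Lemma 4.1, applied conditionally on $(G,g)$, gives $\mathbb E_r\langle x,x'\rangle_-\le2\epsilon$. Comparing (4.4) with (4.5), we obtain
$$H'(r)\le r(\kappa y+4\sqrt{\epsilon n}).$$
Also $y+rH'(r)\le\mathbb EU(r)$. Together with (4.3), these inequalities yield

$$
(1+\kappa r^2)H'(r)-\kappa rH(r)\le r(B+4)\sqrt{\epsilon n}.
$$

Thus the derivative of $H(r)/\sqrt{1+\kappa r^2}$ is at most $r(B+4)\sqrt{\epsilon n}$. We integrate and use (4.3). As $\epsilon$ was arbitrary, (4.2) follows.

Finally, fix an integer $m\ge2$. For $0\le j<m$ put $\omega_j:=j\pi/(2m)$ and $U_j:=\cos(\omega_j)\,U(s\tan\omega_j)$. By (4.2), $\mathbb EU_j\le\sqrt{n\mu}+o(\sqrt n)$. Each $U_j$ is $s$-Lipschitz in $(G,g)$, so its variance is at most $s^2$. Hence $\mathbb E(\max_jU_j)^2\le n\mu+o(n)$.

The maximum in (4.1) is at most $(\max_jU_j)^2/\cos^2(\pi/(2m))$. To see this, take the $\omega_j$ nearest to the polar angle of $(\|Gx\|,s\langle g,x\rangle_+)$. Letting $m\to\infty$ completes the proof. □

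Our second fact says that the Gaussian union bound is tight when $N/k\to\infty$. The proof is a conditional second moment argument, as used for sparse principal component analysis [19], and we claim no novelty for it. Put

$$
I(a):=\tfrac12(a-1-\log a).
$$

For $\alpha>0$, let $a_-(\alpha)<1<a_+(\alpha)$ be the solutions of $I(a)=\alpha$. For a nonempty set $T$ of indices, let $e_T:=\#(T)^{-1/2}\mathbf 1_T$.

**Lemma 4.3** *Suppose that $N/k\to\infty$ and $K/n\to\alpha\in(0,\infty)$, and let $Q_0:=\{e_T:\#(T)=k\}$. Then*
$$\mu^+(Q_0)\ge a_+(\alpha)-o(1),\qquad \mu^-(Q_0)\le a_-(\alpha)+o(1).$$

**Proof:** Note that $k=o(n)$. Fix $\epsilon>0$ and $a>0$ with $I(a)<\alpha$. Form $k$ disjoint groups of $q:=\lfloor N/k\rfloor$ columns, and let $T$ range over the $q^k$ sets with one column in each group. For large $n$ we have $e^{nI(a)/k}\le q$.

For a set $S$ with $\#(S)=\rho k>0$, $\rho\le1$, put $a_S:=1+\rho(a-1)$ and

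$$
L_S:=a_S^{-n/2}\exp\big(\tfrac12(1-a_S^{-1})\|Ge_S\|^2\big).
$$

Put $L_\emptyset:=1$. Under the probability measure with density $L_T$, the rows of $G$ are independent Gaussian vectors with covariance $\mathrm{Id}+(a-1)e_Te_T^t$. So for $S\subset T$, the coordinates of $Ge_S$ have variance $a_S$ under this measure. Moreover, $L_S$ is the conditional expectation of $L_T$, under the original measure, given the columns in $S$.

Let $E_T$ be the event that $|\,\|Ge_S\|^2/(na_S)-1|\le\epsilon$ for all nonempty $S\subset T$. A union bound gives $\mathbb EL_T\mathbf 1_{E_T}\ge1-2^{k+1}e^{-cn}\to1$. On $E_T$, the convexity of $I$ gives

$$
\log L_S\le nI(a_S)+|a-1|\epsilon n\le\rho\,nI(a)+|a-1|\epsilon n .
$$

Thus, with $S=T\cap T'$,

$$
\mathbb E\,L_T\mathbf 1_{E_T}L_{T'}=\mathbb E\,L_T\mathbf 1_{E_T}L_S\le q^{\#(S)}e^{|a-1|\epsilon n}.
$$

For given $T$ and $S$ there are at most $q^{k-\#(S)}$ such sets $T'$. Hence $Z:=q^{-k}\sum_TL_T\mathbf 1_{E_T}$ satisfies $\mathbb EZ\to1$ and $\mathbb EZ^2\le2^ke^{|a-1|\epsilon n}$.

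By the Cauchy-Schwarz inequality, with probability at least $e^{-|a-1|\epsilon n-o(n)}$ some $T$ has $|\,\|Ge_T\|^2/n-a|\le\epsilon a$. Since $\epsilon$ is arbitrary, (3.4) forces $\mu^-(Q_0)-o(1)\le a\le\mu^+(Q_0)+o(1)$. Now let $a$ tend to $a_\pm(\alpha)$. □

## 5 Point clouds via the central limit theorem

Throughout this section, $\#(Q)\le e^{Bn}$ and $\log N=o(n)$. The central limit theorem does not apply to the large coordinates of a point $x$, so we first sort the points by those coordinates.

Choose integers $r\to\infty$ so slowly that $r\log(3Nr)=o(n)$, and put $\tau:=r^{-1/2}$. To each $x\in Q$ assign the set $J$ of its $\min(r,N)$ largest coordinates in absolute value. Also assign to it a point $u$ nearest to $x_J$ in a fixed $\tau$-net of the unit ball of $\mathbb R^J$, of size at most $(3/\tau)^r$. Points with the same pair $(J,u)$ form a *cell* $P$. There are $e^{o(n)}$ cells, and

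$$
\|x_J-u\|\le\tau,\qquad\|x_{J^c}\|_\infty\le\tau,\qquad x\in P.\tag{5.1}
$$

By (3.4) and a union bound,

$$
\mu^+(Q)=\max_P\mu^+(P)+o(1),\qquad\mu^-(Q)=\min_P\mu^-(P)+o(1).\tag{5.2}
$$

On a cell we compare $Ax$ with

$$
Y(x):=Au+G'x_{J^c},
$$

where $G'$ is a standard Gaussian matrix independent of $A$. All error terms below are uniform over cells.

Put $\varphi_R(t):=\min(t^2,R)$. For a function $F$ on $P$, put $S_\beta F:=\beta^{-1}\log\sum_{x\in P}e^{\beta F(x)}$ and $S_\infty F:=\max_PF$. The next lemma uses Lindeberg's replacement method on whole rows, following Montanari and Saeed [17].

**Lemma 5.1** *Fix $\beta\in(0,\infty]$, and let $\psi(t)$ be either $-t^2$ or $\varphi_R(t)$ with $R$ fixed. Uniformly over functions $f$ on $P$,*

$$
\mathbb ES_\beta\Big(f(x)+\sum_i\psi((Ax)_i)\Big)=\mathbb ES_\beta\Big(f(x)+\sum_i\psi(Y_i(x))\Big)+o(n).
$$

**Proof:** Since $0\le S_\beta-S_\infty\le Bn/\beta$, it suffices to treat finite $\beta$. Replace $(Ax)_i$ by $Y_i(x)$ for one index $i$ at a time. Conditionally on the other rows, a replacement changes the expectation by $\beta^{-1}(\mathbb E\log Z'-\mathbb E\log Z)$, where

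$$
Z=\int e^{\beta\psi((Ax)_i)}d\nu(x),\qquad Z'=\int e^{\beta\psi(Y_i(x))}d\nu(x),
$$

and $\nu$ is a probability measure on $P$. We show that this change is $o(1)$, uniformly in $\nu$.

Fix $m$, and take any $x^1,\dots,x^m\in P$. Write
$$(Ax^l)_i=(Au)_i+(A(x^l_J-u))_i+(Ax^l_{J^c})_i.$$
The middle term has variance at most $\tau^2$. The vector of last terms is independent of $(Au)_i$. By (5.1) and Lindeberg's central limit theorem, its bounded Lipschitz distance from $((G'x^l_{J^c})_i)_{l\le m}$ tends to zero. This is uniform in the points, because along any subsequence we may assume that the common covariance matrices converge.

The function $\prod_le^{\beta\psi(t_l)}$ is bounded and Lipschitz. Integrating against $\nu^{\otimes m}$ therefore gives $\mathbb EZ^m-\mathbb E(Z')^m=o(1)$.

Both $Z$ and $Z'$ lie in a fixed bounded interval. By polynomial approximation, for every fixed $L>0$,
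$$\mathbb E\max(\log Z,-L)-\mathbb E\max(\log Z',-L)=o(1).$$
Finally, Jensen's inequality gives $(\log Z)_-\le\beta\int(Ax)_i^2\,d\nu$, which has a bounded second moment, and likewise for $Z'$. So the truncation at $-L$ costs $O(1/L)$. Letting $L\to\infty$ finishes the proof. □

**Lemma 5.2** *The process $Y$ can be coupled with $G$ so that*

$$
\mathbb E\max_{x\in P}\big|\,\|Y(x)\|^2-\|Gx\|^2\big|=o(n).\tag{5.3}
$$

*Moreover, with $C$ depending only on $\sigma$ and $B$,*

$$
\mathbb E\max_{x\in P}\sum_i\varphi_R(Y_i(x))\ge n\mu^+(P)-Cn/R-o(n).\tag{5.4}
$$

**Proof:** Write $u=\|u\|e$, where $e$ is a unit vector supported in $J$, and put $b:=Ae$. Take $G$ independent of $A$. Choose an orthogonal matrix $O$, depending only on $b$ and $Ge$, such that $b$ is a nonnegative multiple of $OGe$. The columns of $OG$ outside $J$ are standard Gaussian and independent of $A$, so we may use them for $G'$. Then

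$$
\|Y(x)-OGx\|\le\big|\,\|b\|-\|Ge\|\,\big|+\tau\|G_J\|,
$$

where $G_J$ consists of the columns in $J$. The right side has second moment $O(1)+O(\tau^2n)=o(n)$. Now (5.3) follows from (3.3) and the Cauchy-Schwarz inequality.

Let $Y^*$ be the longest of the vectors $Y(x)$, with ties broken by a fixed ordering of $P$. Given $A$, the law of $Y^*$ is invariant under orthogonal maps that fix $b$. The event
$$E:=\{\|b\|^2\ge n/2,\ \|Y^*\|^2\le C_0n\}$$
has probability $1-o(1)$. On $E$ we can write $Y^*=t_1b/\|b\|+t_2w$ with $t_1^2+t_2^2\le C_0n$. Here, given $(A,t_1,t_2)$, the vector $w$ is uniform on the unit sphere of $b^\perp$.

Since $\mathbb Eb_i^4=O(1)$ and $\mathbb Ew_i^4\le3/(n-1)^2$, we get $\mathbb E\mathbf 1_E\sum_i(Y_i^*)^4\le Cn$. By (3.3), $\mathbb E\mathbf 1_{E^c}\|Y^*\|^2=o(n)$. The inequality $t^2-\varphi_R(t)\le t^4/R$ and (5.3) now give (5.4). □

We can now compare the distortions of $Q$ under the two matrices.

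**Proposition 5.3** *Let $Q$ be a set of at most $e^{Bn}$ unit vectors in $\mathbb R^N$, where $\log N=o(n)$, and fix $\epsilon>0$. Each of the following holds with overwhelming probability.*

*(a) $|M^-(A,Q)-\mu^-(Q)|\le\epsilon$ and $M^+(A,Q)\ge\mu^+(Q)-\epsilon$.*

*(b) If $(s^2-1)(\mu^+(Q)-1)\le1$, then $M^+(A,Q)\le\mu^+(Q)+\epsilon$.*

*(c) For fixed $0<\theta<\sigma^{-2}$,*
$$M^+(A,Q)\le\theta^{-1}\Big(\frac2n\log\#(Q)-\log(1-\theta)\Big)+\epsilon.$$

**Proof:** We begin with (a). Let $F:=nM^-(A,P)$. Lemma 5.1 and (5.3) give $\mathbb EF=n\mu^-(P)+o(n)$.

Let $F_i$ be the same minimum with row $i$ deleted, attained at a point $x^{(i)}$ that does not depend on that row. Then $0\le F-F_i\le(Ax^{(i)})_i^2$. Write $\mathbb E_i$ for expectation given the first $i$ rows. The martingale differences of $F$ are $D_i=(\mathbb E_i-\mathbb E_{i-1})(F-F_i)$, and Jensen's inequality gives $\mathbb E_{i-1}e^{|D_i|/(8\sigma^2)}\le2$. Bernstein's inequality for martingales yields
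$$\Pr(|F-\mathbb EF|>\epsilon n/2)\le2e^{-cn}.$$
A union bound over the cells and (5.2) prove the first assertion.

For the second, choose the cell with the largest $\mu^+(P)$, and take $R$ large in (5.4). By Lemma 5.1, the variable $\max_P\sum_i\varphi_R((Ax)_i)$ has mean at least $n(\mu^+(Q)-\epsilon/2)$ for large $n$. It is at most $nM^+(A,Q)$, and changing one row changes it by at most $R$. The bounded differences inequality proves (a).

We prove (b) and (c) together. Let $m_0$ be the asserted upper bound without the term $\epsilon$, and put $\eta:=\epsilon/5$. For a cell $P$, a number $R$, and a vector $z\in\mathbb Z^n$ with $\|z\|^2\le C_0n$, define

$$
V(P,R,z):=\max_{x\in P}\Big(\sum_{i:\,z_i=0}\varphi_R((Ax)_i)+2\langle z,Ax\rangle-\|z\|^2\Big).
$$

The vector $z$ will record the very large coordinates of $Ax$. We claim that there is $c(R)>0$ such that, for large $n$ and all $P$ and $z$,

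$$
\Pr\big(V(P,R,z)>(m_0+3\eta)n\big)\le e^{-c(R)n}.\tag{5.5}
$$

Form $A'$ from $A$ by replacing the rows in the support of $z$ with independent copies. Then $A'$ is independent of $A^tz$. With $F(x):=\sum_{i\le n}\varphi_R((A'x)_i)$, we have

$$
V(P,R,z)\le V':=\max_{x\in P}\big(F(x)+2\langle z,Ax\rangle-\|z\|^2\big).
$$

In case (b), put
$$W:=\mathbb E_g\max_{x\in P}\big(F(x)+2s\|z\|\langle g,x\rangle-\|z\|^2\big).$$
Given $A'$, for $t>0$ the function $e^{tV'}$ is convex in the entries of the rows of $A$ in the support of $z$. By (3.2), replacing these entries one at a time with copies of $s\zeta$ can only increase its mean. Gaussian concentration then gives
$$\mathbb E(e^{tV'}\mid A')\le\exp(tW+2t^2s^2\|z\|^2).$$
Furthermore, Lemma 5.1, the bound $\varphi_R(t)\le t^2$, (5.3), and Lemma 4.2 give

$$
\mathbb EW\le\mathbb E\max_{x\in Q}\big(\|Gx\|^2+s^2\langle g,x\rangle_+^2\big)+o(n)\le m_0n+o(n).
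$$

In case (c), put $W:=S_{\theta/2}F$. By (3.1),

$$
\mathbb E(e^{\theta V'/2}\mid A')\le e^{\theta W/2}\,e^{(\theta^2\sigma^2-\theta)\|z\|^2/2}\le e^{\theta W/2}.
$$

Lemma 5.1, (5.3), and Jensen's inequality give

$$
\mathbb EW\le\frac2\theta\log\sum_{x\in Q}\mathbb Ee^{\theta\|Gx\|^2/2}+o(n)=m_0n+o(n).
$$

In both cases Markov's inequality shows that $V'\le W+\eta n$ except with exponentially small probability. Also, $W$ changes by at most $R$ when one row of $A'$ changes, so $\Pr(W>\mathbb EW+\eta n)\le e^{-2\eta^2n/R^2}$. This proves (5.5).

It remains to take a union bound over $z$. Let $\mathcal Z(R)$ be the set of $z\in\mathbb Z^n$ with $\|z\|^2\le C_0n$ and at most $C_0n/R$ nonzero entries. Such vectors satisfy $\|z\|_1\le C_0n/\sqrt R$. Hence, for every $t>0$,

$$
\#(\mathcal Z(R))\le e^{tC_0n/\sqrt R}\Big(\sum_{l\in\mathbb Z}e^{-t|l|}\Big)^n.
$$

Taking $t=R^{1/4}$ shows that $n^{-1}\log\#(\mathcal Z(R))\to0$ as $R\to\infty$, uniformly in $n$. Let $m:=\lceil C_0/\eta\rceil$. We can therefore choose successively constants $\max(1,C_0/\eta)\le R_1<\dots<R_{m+1}$ with
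$$\#(\mathcal Z(R_{j+1}))\le e^{c(R_j)n/2}.$$
By (3.3) and (5.5), with overwhelming probability $M^+(A,Q)\le C_0$ and

$$
V(P,R_j,z)\le(m_0+3\eta)n\quad\text{for all }P,\ j\le m,\ z\in\mathcal Z(R_{j+1}).\tag{5.6}
$$

On this event, take $x\in P$ and put $y:=Ax$. For some $j\le m$, the coordinates with $R_j<y_i^2\le R_{j+1}$ contribute at most $\eta n$ to $\|y\|^2$. Let $z_i$ be $y_i$ rounded toward zero if $y_i^2>R_{j+1}$, and let $z_i=0$ otherwise. Then $z\in\mathcal Z(R_{j+1})$. Its support has at most $\eta n$ elements, and there $y_i^2\le2z_iy_i-z_i^2+1$. Therefore

$$
\|y\|^2\le V(P,R_j,z)+2\eta n\le(m_0+\epsilon)n .
$$

This proves (b) and (c). □

## 6 RIP via the central limit theorem

We pass to sparse vectors with a covering argument as in [4]. Fix $0<\rho\le1/2$. In each subspace spanned by $k$ columns of $\Psi$, take a $\rho$-net of the unit sphere with at most $(3/\rho)^k$ points. The union $Q_\rho$ of these nets satisfies

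$$
\log\#(Q_\rho)\le K+k\log(3/\rho).\tag{6.1}
$$

Moving a unit vector to a nearest net point in its subspace changes $\|\Phi x\|$ by at most $\rho\,\lambda_k^+(\Phi\Psi)^{1/2}$. Consequently

$$
|\lambda_k^\pm(\Phi\Psi)-M^\pm(A,Q_\rho)|\le2\rho\,\lambda_k^+(\Phi\Psi)\le8\rho\,M^+(A,Q_{1/2}).\tag{6.2}
$$

If $K=O(n)$, then by (3.3) the right side is at most $C\rho$, both in expectation and with overwhelming probability. Here $C$ does not depend on $\rho$. The same holds for $G$ in place of $A$.

**Theorem 6.1** *Let $\xi$ have mean $0$ and variance $1$ and satisfy (3.2), and let $B,\epsilon>0$. There is $c>0$, depending only on $\xi$, $s$, $B$, and $\epsilon$, with the following property. Suppose that*
$$n\ge1/c,\qquad\log N\le cn,\qquad k\log(eN/k)\le Bn,$$
*and let $\Psi$ be any fixed orthogonal matrix. Then, with probability at least $1-e^{-cn}$, we have $\delta_k(\Phi\Psi)\ge\gamma_k-\epsilon$, and*

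$$
|\delta_k(\Phi\Psi)-\gamma_k|\le\epsilon\qquad\text{if }(s^2-1)\gamma_k\le1.\tag{6.3}
$$

*For the Bernoulli and Achlioptas laws, the condition in (6.3) holds whenever $\gamma_k\le1$.*

**Proof:** If no $c$ worked, counterexamples for $c=1,\frac12,\frac13,\dots$ would form a sequence with $n\to\infty$ and $\log N=o(n)$ along which the conclusion does not have overwhelming probability. So it suffices to argue along such a sequence.

By (3.4), (6.2), and the rotation invariance of $G$,

$$
\gamma_k=\max\{\mu^+(Q_\rho)-1,\ 1-\mu^-(Q_\rho)\}+O(\rho)+o(1).
$$

Also $\mu^+(Q_\rho)-1\le\gamma_k$, so the condition in (6.3) implies the hypothesis of Proposition 5.3(b). Apply parts (a) and (b) to $Q_\rho$, use (6.2), and take $\rho$ small. The last assertion holds because $s^2<2$ for the two laws. □

Within the range of the theorem, Bernoulli and Achlioptas matrices therefore have the RIP with distortion $\delta<1$ when $\gamma_k\le\delta-\epsilon$, and lack it when $\gamma_k\ge\delta+\epsilon$. Gaussian bounds below $1$, such as those of [3, 6, 23], carry over to these matrices in any basis with only an $o(1)$ loss. A union bound covers $e^{cn/2}$ prescribed bases at once.

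When $N/k\to\infty$ we can compute the constants, and describe what happens beyond the condition in (6.3). Put $a_*:=\sigma^2/(\sigma^2-1)$, with $a_*=\infty$ if $\sigma=1$. For $a\ge1$ define

$$
I_\sigma(a):=\sup_{0<\theta<\sigma^{-2}}\frac{\theta a+\log(1-\theta)}2=\begin{cases}I(a),&a\le a_*,\\ I(a_*)+\dfrac{a-a_*}{2\sigma^2},&a>a_*.\end{cases}\tag{6.4}
$$

Let $a_\sigma(\alpha)>1$ solve $I_\sigma(a)=\alpha$. The constant $c_0$ in (1.1) is $I_\sigma(1+\delta)$.

**Theorem 6.2** *Let $\xi$ have mean $0$, variance $1$, and subgaussian constant $\sigma$. Suppose that*
$$k\to\infty,\qquad N/k\to\infty,\qquad K/n\to\alpha\in(0,\infty).$$
*For every $\epsilon>0$ and every deterministic sequence of orthogonal matrices $\Psi$, with overwhelming probability*

$$
|\lambda_k^-(\Phi\Psi)-a_-(\alpha)|\le\epsilon,\qquad a_+(\alpha)-\epsilon\le\lambda_k^+(\Phi\Psi)\le a_\sigma(\alpha)+\epsilon.\tag{6.5}
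$$

*In the standard basis, with overwhelming probability*

$$
|\lambda_k^+(\Phi)-a_\sigma(\alpha)|\le\epsilon.\tag{6.6}
$$

*Consequently, for fixed $0<\delta<1$ and $c_0$ as in (1.1), the following hold with overwhelming probability. If $\alpha<c_0$, then $\delta_k(\Phi\Psi)<\delta$. If $\alpha>c_0$, then $\delta_k(\Phi)>\delta$. If $\alpha>c_0$ and $(\sigma^2-1)\delta\le1$, then also $\delta_k(\Phi\Psi)>\delta$.*

**Proof:** The assumptions give $k=o(n)$ and $\log N=o(n)$. By (6.1), $\log\#(Q_\rho)\le(\alpha+o(1))n$ for each fixed $\rho$.

The bound $\Pr(\|Gx\|^2\le an)\le e^{-nI(a)}$ for $a<1$ shows that $\mu^-(Q_\rho)\ge a_-(\alpha)-o(1)$. By (6.4),
$$a_\sigma(\alpha)=\inf_{0<\theta<\sigma^{-2}}\theta^{-1}\big(2\alpha-\log(1-\theta)\big).$$
So parts (a) and (c) of Proposition 5.3, with (6.2) and small $\rho$, give the lower bound on $\lambda_k^-$ and the upper bound on $\lambda_k^+$. The other two bounds in (6.5) follow from Lemma 4.3 and part (a) applied to $\Psi Q_0$.

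If $\sigma=1$ or $\alpha\le I(a_*)$, then $a_\sigma(\alpha)=a_+(\alpha)$, and (6.6) follows. Otherwise define $w\in(0,1)$ by $(1-w)\alpha=I(a_*)$. We will select columns that are all biased in the same few rows. Nelson and Nguyen [18] used a related selection in lower bounds for sparse matrices.

Fix $0<\sigma_1<\sigma$, and let $\Lambda^*$ be the Legendre transform of $t\mapsto\log\mathbb Ee^{t\xi}$. There is $b\ne0$ with $\Lambda^*(b)<b^2/(2\sigma_1^2)$, since otherwise Legendre duality would give $\sigma\le\sigma_1$. Replacing $\xi$ by $-\xi$ if necessary, assume $b>0$. Put

$$
L:=\log(N/k),\qquad m:=\lfloor2\sigma_1^2wL/b^2\rfloor,
$$

so that $m\to\infty$ and $m=o(n)$.

Call a column of $A$ *selected* if its first $m$ entries have sum at least $mb$. By Cramér's theorem [10, Corollary 2.2.19], this has probability at least $e^{-m(\Lambda^*(b)+o(1))}\ge e^{-wL}$ for large $n$. Thus at least $N':=\lfloor Ne^{-wL}/2\rfloor$ columns are selected, except with probability at most $\exp(-ke^{(1-w)L}/8)\le e^{-n}$.

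For any set $T$ of $k$ selected columns, the Cauchy-Schwarz inequality gives

$$
\sum_{i\le m}(Ae_T)_i^2\ge kmb^2=(2\sigma_1^2w\alpha+o(1))n.\tag{6.7}
$$

Condition on the first $m$ rows. The remaining entries of the first $N'$ selected columns form an $(n-m)\times N'$ matrix of independent copies of $\xi$. Moreover, $N'/k\to\infty$ and $k\log(eN'/k)/(n-m)\to I(a_*)$. By Lemma 4.3 and Proposition 5.3(a), with overwhelming probability some set $T$ of $k$ of these columns satisfies
$$\sum_{i>m}(Ae_T)_i^2\ge(a_*-\epsilon/2)n.$$
Add (6.7) and take $\sigma_1$ close to $\sigma$. Since $a_*+2\sigma^2w\alpha=a_\sigma(\alpha)$, this proves (6.6).

The statements about $\delta_k$ follow from (6.5) and (6.6), because $I(1-\delta)>I(1+\delta)\ge I_\sigma(1+\delta)$, with equality in the last step exactly when $(\sigma^2-1)\delta\le1$. □

## 7 Discussion

In the regime of Theorem 6.2, the required number of rows is $(1+o(1))K/c_0$. By (6.4), this has order $(\delta^{-2}+\sigma^2\delta^{-1})K$. For independent, identically distributed entries, that improves the order $\sigma^2\log(2\sigma)\delta^{-2}K$ of [12].

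The gain cannot come from a better version of (2.2). Take the law $\xi_p$ with $p\le1/2$, and let $x$ be a coordinate vector. The binomial tail shows that any exponent valid in (2.2) for all $n$ satisfies $c(\delta)\le2p\delta^2$. In contrast, $c_0\ge\delta^2/12$ as soon as $(\sigma^2-1)\delta\le1$.

The same theorem says how sparse the matrices built from $\xi_p$ can be without any loss in the leading constant. Comparing power series gives $1-p+p\cosh t\le e^{pt^2}$ for $p\ge1/10$, so that $\sigma^2\le2$. Thus, when $k\to\infty$ and $N/k\to\infty$, a matrix with about nine tenths of its entries zero needs asymptotically as many rows as a Gaussian matrix, for every fixed $\delta<1$ and in any fixed basis. Sparse matrices with the optimal *order* of rows were already known from [14].

Our results have limits. The assumption $\log N=o(n)$ cannot be dropped from Theorem 6.1: a Bernoulli matrix has $\delta_1=0$, while $\gamma_1$ stays away from zero when $\log N$ is proportional to $n$. By (6.6), a condition like the one in (6.3) is also necessary, and ours is best possible up to replacing $s$ by $\sigma$. When $k$ is proportional to $N$, we determine neither the exact point at which the comparison fails nor a formula for $\gamma_k$. We also give no explicit value for the exponent $c$.
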